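# Trading Retained Features for Samples: Near-Optimal Excess Bayes Error in Agnostic Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heidari, Sreedharan, Shamir and Szpankowski showed how to select $k$ out of $d$ correlated binary features, from $n$ samples, so that the Bayes error approaches that of the best $k$-subset. Their bound on the excess error is at least of order $\sqrt{4^k/n}$. Learning a classifier gives $\sqrt{2^k/n}$, and no learning algorithm does better. We show that feature selection can go polynomially below this rate. Given a budget of $m\ge k$ features, our rule has excess error
$$\sqrt{\frac{2^k/m+2^{k/2}}{n}}+\Big(\frac{2^k}{n}\Big)^{3/4},$$
up to logarithmic factors, for every joint distribution of the features and the label.

We also prove a lower bound that matches up to logarithmic factors whenever $n\ge4^k$ and $d\ge 2m+k$. This covers all sample sizes for which the original guarantee is nontrivial. Thus the optimal error depends on $m$ and $n$ essentially through the product $mn$ until $m=2^{k/2}$, and further features do not help. The main tool is a procedure that uses unlabeled data to simulate a feature subset from features that are already retained.

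## I. Introduction

A feature selector is judged by the information that it preserves about the label, and it is not asked to build a classifier. Even so, the existing distribution-free guarantees for noisy labels are paid for with enough samples to build one.

Let $L_D(\mathcal J)$ be the Bayes error of a feature subset $\mathcal J$, and let $L_D^*(k)$ be its minimum over $k$-subsets. The main theorem of [1] (Theorem 3 of the manuscript) states that the maximizer $\hat{\mathcal J}_n$ of a Fourier-based measure satisfies, with probability $1-\delta$,
$$L_D(\hat{\mathcal J}_n)-L_D^*(k)\le\sqrt{\frac{8k\,4^kc_k^2}{n-1}\log\frac d\delta}+O(n^{-\gamma}),\qquad\gamma\in(0,1/2).\tag{1}$$
Here $c_k\ge1$ depends on the distribution and can be arbitrarily large. Empirical risk minimization over classifiers of $k$ variables improves the right-hand side to the classical bound
$$2\sqrt{\frac{2^k+k\log d+\log(4/\delta)}{n}}.\tag{2}$$
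In this work we keep the benchmark $L^*_D(k)$ and the absence of distributional assumptions. We determine how far below (2) one can go, as a function of the number $m\ge k$ of retained features.

### A. Main Contributions

*1) A guarantee below the learning rate:* Our selector always satisfies (2), and hence (1). It also satisfies the bound in the abstract (Theorem 1). For $n\ge4^k$, this replaces $4^kc_k^2$ in (1), and $2^k$ in (2), by $2^k/m+2^{k/2}$, up to logarithmic factors. The gain over (2) begins once $m$ exceeds a polylogarithm of $n$, $d$ and $1/\delta$.

*2) A matching lower bound:* Every selector has worst-case excess error $\Omega\big(k^{-2}\sqrt{(2^k/m+2^{k/2})/n}\big)$ (Theorem 2). In particular, the additional features are necessary: at $m=k$ the term $2^k$ in (2) can be reduced by at most a polynomial in $k$.

*3) Surrogates for correlated features:* Given a sequence of feature subsets, we build a surrogate for each one from its predecessors. Under every bounded reweighting of the data, most subsets have nearly the same distribution as their surrogates (Proposition 1). This avoids estimating the joint distribution of the retained features, which has $2^m$ cells.

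The results are statistical. The selector uses exhaustive search, and we have not optimized the logarithmic factors.

### B. Related Works

Heidari and Szpankowski [2] followed [1] with bounds for learning $k$-juntas that are of order $\sqrt{2^k/n}$ up to logarithms. This order is unavoidable for any algorithm that outputs a classifier, since the class has VC dimension at least $2^k$ [3, Ch. 14]. Estimating the Bayes error of one subset is easier than learning, but only by a logarithmic factor [4], [5]. Beretta, Harms and Koch [6] found the sample complexity of selection when the label is exactly a function of $k$ features. It scales as $2^{k/2}$. We reach that dependence on $k$ for arbitrary labels and identify the budget it requires. A gap between two junta sizes has been used before in tolerant testing, with queries and under the uniform distribution [7], [8].

Several ideas in the proofs come from elsewhere. Comparing a feature with a synthetic copy is the principle of model-X knockoffs [9], where the feature distribution is assumed known. Our surrogates are a form of leakage simulation [10], built by defensive forecasting [11] and an online-to-batch conversion (see [12]). Their guarantee is modeled on Chang's inequality [13]. Our statistic is a weighted closeness statistic in the spirit of [14], and our elimination of candidates follows Clarkson's sampling method [15]. The lower bound uses moment matching for orthant testing [16], [17] and random sign perturbations [18].

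**Notations:** We write $[d]=\{1,\dots,d\}$ and $a_\pm=\max\{\pm a,0\}$, and $\mathbf x^{\mathcal J}$ is the restriction of $\mathbf x$ to $\mathcal J$. For a function $f$ and an event $A$, let $f[A]=\mathbb E[f1_A]$. Logarithms are natural, $0/0=0$, and $C$ is an absolute constant that may change between occurrences.

## II. Surrogates for Correlated Random Variables

### A. Batches and tags

Let $n\ge3$ and $\delta\in(0,1)$. Set
$$\ell_0=\log(n/\delta),\qquad\ell=\lceil C_0\ell_0\rceil,\qquad\eta=\delta/(2n).$$
The absolute constant $C_0$ is large and is fixed last. The constants in the proposition and lemmas below do not depend on it.

Data are used in independent *batches* of $N\le n$ samples. A hat on a probability or expectation denotes its empirical version on the current batch. Each sample is given an independent uniform *tag* $\omega\in[N]$, so the feature space becomes $\mathcal X=\{-1,1\}^d\times[N]$, with law $P$. A function or set is *$\mathcal J$-measurable* if it depends only on $(\mathbf x^{\mathcal J},\omega)$. Tags do not change Bayes errors.

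We use Bernstein's inequality in the following form. If a fixed function $\psi$ of one sample satisfies $|\psi|\le1_A$, then with probability at least $1-2e^{-x}$,
$$|\hat{\mathbb E}\psi-\mathbb E\psi|\le aP(A)+\frac{3x}{aN}\qquad\text{for all }a\in(0,1].\tag{3}$$

### B. Simulation

**Proposition 1 (Surrogates).** *Let $c_1,\dots,c_r$ map $\{-1,1\}^d$ into a set $\mathcal C$ of size $S$, where $r,S\le N$. From one unlabeled batch one can construct maps $\tilde c_t:\mathcal X\to\mathcal C$ such that $\tilde c_t$ depends only on the values of $c_1,\dots,c_{t-1}$ and the tag, and the following holds with probability at least $1-\eta$. For all $w:\mathcal X\to[0,1]$ simultaneously,*
$$\sum_{t,c}\left(\frac{(w[c_t=c]-w[\tilde c_t=c])^2}{w[c_t=c]+w[\tilde c_t=c]}-\frac{\ell^3}{N}\right)_+\le\ell\Big(\mathbb Ew+\frac rN\Big).\tag{4}$$

*Proof:* Consider arrays $u=(u_t(c))$ whose entries are multiples of $1/(8N)$ in $[-1/8,1/8]$. Let $\|u\|_0$ be the number of nonzero entries. The initial weights $\pi_1(u)=(2NrS)^{-\|u\|_0}$ sum to $(1+1/(rS))^{rS}\le e$.

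Given weights $\pi_i$, define the surrogates at each point with tag $i$ recursively. Start from $W_0(u)=1$ and set
$$\tilde c_t=\arg\max_{c}\sum_u\pi_i(u)W_{t-1}(u)u_t(c),\qquad W_t(u)=W_{t-1}(u)\big(1+u_t(c_t)-u_t(\tilde c_t)\big),$$
with ties broken by a fixed rule. Then $\tilde c_t$ has the required dependence, and at every such point
$$\sum_u\pi_i(u)W_r(u)\le\sum_u\pi_i(u).\tag{5}$$
Let $\mathcal B_u\subseteq\mathcal X$ be the set where $W_r(u)>N$, and let $\mathbf X(i)$ be the $i$th sample of the batch. We obtain $\pi_{i+1}$ by doubling the weight of each $u$ with $(\mathbf X(i),i)\in\mathcal B_u$. Appendix A shows that these surrogates satisfy (4). ■

## III. Feature Selection with a Budget

### A. Problem Formulation

We observe $n$ i.i.d. samples of $(\mathbf X,Y)$ from an unknown distribution $D$ on $\{-1,1\}^d\times\{-1,1\}$. As in [1],
$$L_D(\mathcal J)=\min_g\mathbb P\{Y\ne g(\mathbf X^{\mathcal J})\},\qquad L_D^*(k)=\min_{|\mathcal J|=k}L_D(\mathcal J).$$
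Let $\mathcal J^*$ and $g^*$ attain these minima. A *selector with budget $m$* is a possibly randomized rule that returns at most $m$ features. Throughout, $2\le k\le m\le d$.

On $\lceil n/2\rceil$ samples we compute an empirical risk minimizer $g_0$ among all classifiers of $k$ variables. Let $\mathcal T_0$ be its $k$-subset, and let $\beta=\mathbb P\{Y\ne g_0(\mathbf X)\}-L_D^*(k)$. There are at most $\binom dk2^{2^k}$ such classifiers. By Hoeffding's inequality, with probability at least $1-\delta/2$,
$$\beta\le2\sqrt{\Big(2^k+\log\tbinom dk+\log(4/\delta)\Big)\Big/n}.\tag{6}$$
The other samples form $H$ batches of size $N$, where
$$H=\lceil\ell^3\log d\rceil,\qquad N=\lfloor n/(2H)\rfloor,\qquad S=2^{k+1},\qquad\tau=\sqrt{\ell S/N}.$$
Until the proof of Theorem 1, we condition on a $g_0$ satisfying (6) and assume
$$d\ge3,\qquad S\le N,\qquad\log\tbinom dk\le S.\tag{7}$$
Then $\beta\le\tau$ and $k\le C\ell_0$.

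### B. Correcting the Initial Classifier

Put $Z=Yg_0(\mathbf X)$ and $\nu(A)=\mathbb E[Z1_A]$. Reversing the sign of $g_0$ on $A$ adds $\nu(A)$ to its error. Therefore, for $\mathcal J\supseteq\mathcal T_0$ and $h_{\mathcal J}=\mathbb E[Z\mid\mathbf X^{\mathcal J}]$,
$$L_D(\mathcal J)-L_D^*(k)=\beta+\min_{A\ \mathcal J\text{-measurable}}\nu(A)=\beta-\mathbb E(h_{\mathcal J})_-.\tag{8}$$
For a $k$-subset $\mathcal T$, let $c_{\mathcal T}(\mathbf x)=(\mathbf x^{\mathcal T},g_0(\mathbf x))$. This map takes values in $\mathcal C=\{-1,1\}^{k+1}$. The optimal correction $A^*=\{g^*\ne g_0\}$ equals $\{c_{\mathcal J^*}\in U^*\}$ for some $U^*\subseteq\mathcal C$, and $\nu(A^*)=-\beta$.

We do not have enough data to find a nearly optimal correction. Instead, we maintain a family that contains one.

**Definition 1.** *A subset $\mathcal J$ is* adequate *if $L_D(\mathcal J)\le L_D^*(k)$. A pair $(\mathcal J,\mathcal G)$ is* $\Delta$-accurate *if $\mathcal J\supseteq\mathcal T_0$, the family $\mathcal G$ consists of at most $e^{3S}$ sets that are $\mathcal J$-measurable, and either $\mathcal J$ is adequate or some $G^*\in\mathcal G$ has $\nu(G^*)\le-\beta+\Delta$.*

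By (8), a $\Delta$-accurate pair has $L_D(\mathcal J)\le L^*_D(k)+\Delta$. The pair $(\mathcal T_0,\{\emptyset\})$ is $\tau$-accurate. The next lemma shows that $G^*$ nearly describes the sign of $h_{\mathcal J'}$ for every larger subset that is still inadequate.

**Lemma 1.** *Let $(\mathcal J,\mathcal G)$ be $\Delta$-accurate, let $\mathcal J'\supseteq\mathcal J$ be inadequate, and let $h=h_{\mathcal J'}$. For every $\mathcal J'$-measurable $A$,*
$$h_-[A]\le\Delta-\nu(A\cap G^*),\qquad|h|[A]\le\nu(A)-2\nu(A\cap G^*)+2\Delta.$$

*Proof:* The subset $\mathcal J$ is also inadequate, so $G^*$ exists. By (8), $\mathbb Eh_-<\beta$. Hence
$$h_-[A]+\nu(A\cap G^*)=h_-[A\setminus G^*]+h_+[A\cap G^*]\le h_-[\mathcal X\setminus G^*]+h_+[G^*]=\mathbb Eh_-+\nu(G^*)\le\Delta.$$
The second claim follows from $|h|=h+2h_-$. ■

One *stage* of the algorithm halves $\Delta$. Its parameters are a number $\rho\in\{1,2,4,\dots\}$ and
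$$\Delta=\tau/\rho,\quad r=\ell^7\rho^2,\quad2^p=64\rho,\quad\lambda_j=2^j\tau,\quad\sigma_j=2^{-j}\tau\quad(0\le j\le p).$$
A stage is run only when $r\le\min\{\sqrt S,1/\tau\}$. In that case
$$p\le C\ell_0,\qquad\ell^24^p\le r,\qquad4^p\tau\le\ell^{-2},\qquad r/N\le\tau^2\le\sigma_p=\Delta/64.\tag{9}$$
For the rest of this section, fix a stage and a $\Delta$-accurate pair $(\mathcal J,\mathcal G)$.

### C. Layers

We first divide $\mathcal X$ into layers. A deeper layer may carry more signal, but it meets the useful part of $A^*$ with smaller probability.

Let $\mathcal U$ consist of $\mathcal G$ and all sets $\{c_{\mathcal T}\in U\}$, so that $|\mathcal U|\le e^{4S}$. Start from $R_0=\mathcal X$. For $j=0,\dots,p$, take a fresh batch and define
$$\mathcal U_j=\{A\in\mathcal U:\hat P(A\cap R_j)\le2\cdot4^{-j},\ \hat\nu(A\cap R_j)\le2\sigma_j\}.$$
This family contains $\emptyset$. Let $\hat A_j$ minimize $\hat\nu(A\cap R_j)$ over $\mathcal U_j$.

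If $j<p$, remove $\hat A_j$ from $R_j$. Then, as long as some $A\in\mathcal U_j$ meets the remainder in empirical probability greater than $4^{-j}/16$, remove $A$ too. At most $17\cdot4^j$ sets are removed. Call the remainder $R_{j+1}$.

The layers are $K_j=R_j\setminus R_{j+1}$ for $j<p$, and $K_p=R_p$. We add to $\mathcal J$ the features that define $\hat A_p$ and the removed sets. There are at most $kr$ of them.

**Lemma 2.** *With probability at least $1-(p+1)\eta$, the following hold.*

*(a) Let $I^*$ be the set of $j\le p$ with $P(A^*\cap K_j)\le4^{-j}$ and $\nu(A^*\cap K_j)\le0$. Then $\sum_{j\in I^*}\nu(A^*\cap K_j)\le-\beta$. If $p\in I^*$, then $\nu(\hat A_p\cap K_p)\le\nu(A^*\cap K_p)+\Delta/4$.*

*(b) For every inadequate $\mathcal J'$ containing the enlarged $\mathcal J$, and every $j<p$, the function $h=h_{\mathcal J'}$ satisfies $h_-[K_j]\le C\sigma_j$ and $|h|[K_j]\le C\lambda_j$.*

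The proof is in Appendix B.

### D. A Measure of Redundancy

Fix $j<p$ and write $K,\lambda,\sigma$ for $K_j,\lambda_j,\sigma_j$. Given $k$-subsets $\mathcal T_1,\dots,\mathcal T_r$, we test whether $\mathcal T_t$ can be replaced on $K$ by its predecessors. The test has three steps and uses four fresh batches.

**Step 1:** Apply Proposition 1 to $c_t=c_{\mathcal T_t}$ with the first batch. Define
$$A_{t,c}=K\cap\{c_t=c\},\qquad\tilde A_{t,c}=K\cap\{\tilde c_t=c\},\qquad B_{t,c}=A_{t,c}\cup\tilde A_{t,c},$$
and $\theta_{t,c}=\nu(A_{t,c})-\nu(\tilde A_{t,c})$. For $F\subseteq[r]\times\mathcal C$ and $G\in\mathcal G$, put
$$B_F=\bigcup_{(t,c)\in F}B_{t,c},\qquad\phi(F,G)=\nu(B_F)-2\nu(B_F\cap G).$$

**Step 2:** In view of (4), we would like to normalize $\theta_{t,c}^2$ by $|h|[B_{t,c}]$, which is unknown. We fit a substitute $v_{t,c}$ on the second batch. Writing $v(F)=\sum_{(t,c)\in F}v_{t,c}$, we require
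$$v_{t,c}\ge\max\{|\hat\theta_{t,c}|,\ \lambda\hat P(B_{t,c})/2,\ \sigma/S\},\tag{10}$$
$$\hat\phi(F,G)\le s\,v(F)+\sigma/s\qquad\text{for all }F,\ G\text{ and }s\in\{1,2,4,\dots,2^p\}.\tag{11}$$
These constraints hold for all large $v$. Among the feasible arrays, choose one that minimizes $\sum_te_t$, where
$$e_t=\sum_c\big(v_{t,c}-4\hat\nu(A_{t,c})-16\lambda\hat P(A_{t,c})\big)_+.$$

**Step 3:** Let $\hat\theta'$ and $\hat\theta''$ be the estimates of $\theta$ from the last two batches. The measure and its threshold are
$$M_t=\sum_c\frac{\hat\theta'_{t,c}\hat\theta''_{t,c}}{v_{t,c}},\qquad\Gamma=\frac{\lambda}{\ell^2\rho^2}.$$
Position $t$ is *accepted* if $M_t\le\Gamma$ and $e_t\le C_1\sigma$, where $C_1$ is a suitable absolute constant.

**Lemma 3.** *Assume the conclusions of Lemma 2, and fix $\mathcal T_1,\dots,\mathcal T_r$. With probability at least $1-4\eta$, the following hold.*

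*(a) Suppose $t$ is accepted. If $U\subseteq\mathcal C$ is such that $A=K\cap\{c_t\in U\}$ has $P(A)\le4^{-j}$ and $\nu(A)\le0$, then*
$$\nu(K\cap\{\tilde c_t\in U\})\le\nu(A)+\Delta/(4p).$$

*(b) If $\mathcal J\cup\mathcal T_1\cup\dots\cup\mathcal T_r$ is inadequate, then at least $4r/5$ positions are accepted.*

The proof is in Appendix C.

## IV. Proposed Algorithm

The algorithm retains randomly chosen candidate subsets and discards the candidates that they can simulate. Define
$$\rho_*^2=\min\Big\{\frac{m}{\ell^{10}\log d},\ \frac{\sqrt S}{\ell^7},\ \frac1{\ell^7\tau}\Big\},\qquad Q=\Big\lceil3\log\Big(\tbinom dk\big/\eta\Big)\Big\rceil.$$

**Algorithm 1: Feature Selection by Simulation**

**Input:** $n$ samples and the parameters $k,m,\delta$. **Output:** a feature subset $\hat{\mathcal J}$.

1. Compute $g_0$, and set $\mathcal J=\mathcal T_0$ and $\mathcal G=\{\emptyset\}$. If (7) fails, return $\mathcal J$.
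2. For $\rho=1,2,4,\dots$ with $\rho\le\rho_*$, perform lines 3–5. Then return $\mathcal J$.
3. Build the layers $K_0,\dots,K_p$ and enlarge $\mathcal J$ as in Section III-C.
4. For each $j<p$, let $\mathcal A$ be the family of all $k$-subsets. Repeat the following round $Q$ times, or until $\mathcal A$ is empty.
   - Draw $\mathcal T_1,\dots,\mathcal T_r\in\mathcal A$ and $t\in[r]$ uniformly and independently. Add $\mathcal T_1,\dots,\mathcal T_r$ to $\mathcal J$.
   - Take four fresh batches. For each $\mathcal T\in\mathcal A$, use them to run the test on $K_j$ for the drawn sequence with $\mathcal T_t$ replaced by $\mathcal T$.
   - Whenever position $t$ is accepted, remove $\mathcal T$ from $\mathcal A$ and record its surrogate as $\tilde c_{\mathcal T,j}$.
5. Give a constant surrogate to any subset that was never removed. Replace $\mathcal G$ by the family of all sets $\bigcup_{j\in I}(K_j\cap G_j)$, where $G_j=\{\tilde c_{\mathcal T,j}\in U\}$ for $j<p$ and $G_p=\hat A_p$. Here $\mathcal T$ ranges over $k$-subsets, $U\subseteq\mathcal C$, and $I\subseteq\{0,\dots,p\}$.

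**Lemma 4.** *A stage uses at most $b=p+1+4pQ$ batches and adds at most $kr(pQ+1)$ features. With probability at least $1-2b\eta$, it turns a $\Delta$-accurate pair into a $\Delta/2$-accurate pair.*

*Proof:* The counts are immediate. A recorded surrogate depends only on the tag, on $g_0$ and on subsets that were added to $\mathcal J$. Thus the new sets are $\mathcal J$-measurable. Their number is at most $\binom dk2^S2^{p+1}\le e^{3S}$.

Assume the conclusions of Lemma 2 and fix a layer. Let $\Psi=|\mathcal A|$ if the current $\mathcal J$ is inadequate, and $\Psi=0$ otherwise. Condition on the history before a round with $\Psi>0$, and let $q$ be the probability that the drawn subsets make $\mathcal J$ adequate. The next value $\Psi'$ satisfies $\mathbb E\Psi'\le(1-q)\Psi$.

If $\mathcal T$ is uniform in $\mathcal A$, then the modified sequence is again i.i.d. uniform and independent of $t$. By Lemma 3(b), $\mathcal T$ is removed with probability at least $\frac45(1-4\eta)(1-q)\ge(1-q)/2$. Hence
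$$\mathbb E\Psi'\le\min\Big\{1-q,\frac{1+q}2\Big\}\Psi\le\frac23\Psi.$$
After $Q$ rounds, $\Psi=0$ except with probability $\binom dk(2/3)^Q\le\eta$.

Therefore, except with probability $(b+p)\eta$, Lemma 2 holds, every layer ends with $\Psi=0$, and Lemma 3(a) holds in every test of $\mathcal T=\mathcal J^*$. If the final $\mathcal J$ is adequate, we are done. Otherwise $\mathcal J^*$ was accepted in every layer $j<p$. The new set $G$ indexed by $(\mathcal J^*,U^*,I^*)$ then satisfies
$$\nu(G)\le\sum_{j\in I^*}\nu(A^*\cap K_j)+p\cdot\frac{\Delta}{4p}+\frac\Delta4\le-\beta+\frac\Delta2.\qquad■$$

**Theorem 1.** *Let $2\le k\le m\le d$, $n\ge3$ and $\delta\in(0,1)$. Algorithm 1 returns at most $m$ features. For every distribution $D$, with probability at least $1-\delta$, its excess error is at most (2) and also satisfies*
$$L_D(\hat{\mathcal J})-L_D^*(k)\le C\log(d)\log^7\!\Big(\frac n\delta\Big)\left[\sqrt{\frac{2^k/m+2^{k/2}}{n}}+\Big(\frac{2^k}n\Big)^{3/4}\right].\tag{12}$$

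*Proof:* Since $\hat{\mathcal J}\supseteq\mathcal T_0$, the bound (2) follows from (6).

Suppose first that (7) fails. If $d=2$, the excess error is zero. If $N<S$, then $n<2HS$, and the right-hand side of (12) exceeds one for a suitable $C$. If $N\ge S$ but $\log\binom dk>S$, then (6) is at most $C\sqrt{\ell_0\log d/n}$, which implies (12).

Now assume (7). There are at most $C\ell_0$ stages, and $Q\le C\ell_0\log d$. So at most $C\ell_0^3\log d\le H$ batches are used. If $\rho_*<1$, the output has $k$ features. Otherwise, summing a geometric series, its size is at most
$$k+C\ell_0^3\ell^7\rho_*^2\log d\le\ell^{10}\rho_*^2\log d\le m.$$
By (6) and Lemma 4, the final pair is $(\tau/\rho_*)$-accurate, except with probability $\delta/2+2H\eta\le\delta$. This is also true when no stage is run. Finally,
$$\frac{\tau^2}{\rho_*^2}\le\frac{\ell^{10}\tau^2\log d}{m}+\frac{\ell^7\tau^2}{\sqrt S}+\ell^7\tau^3,\qquad\tau^2\le\frac{C\ell^42^k\log d}{n},$$
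which gives (12). ■

**Remark 1.** The proof uses only the number of values taken by $\mathbf X^{\mathcal T}$. For features with at most $q$ values, Theorem 1 holds with $q^k$ in place of $2^k$.

## V. Optimality

**Theorem 2.** *Let $2\le k\le m$, $d\ge2m+k$ and $n\ge2^k\min\{m,2^{k/2}\}$. For every selector with budget $m$ there is a distribution $D$ such that, with probability at least $1/3$,*
$$L_D(\hat{\mathcal J})-L_D^*(k)\ge\frac1{Ck^2}\sqrt{\frac{2^k/m+2^{k/2}}n}.$$

The proof is in Appendix D. The last term of (12) is dominated by the first as soon as $n\ge2^km^2$ or $n\ge4^k$. This gives the following characterization.

**Corollary 1.** *Let $d\ge2m+k$ and $n\ge2^k\min\{m^2,2^k\}$. The smallest excess error that a selector with budget $m$ can guarantee with probability $3/4$ is*
$$\sqrt{\frac{2^k}{n\min\{m,2^{k/2}\}}},$$
*up to factors polynomial in $\log n$ and $\log d$.*

The bound (1) exceeds one when $n\le4^k$, so the corollary covers every sample size at which (1) is informative. We do not know whether the last term of (12) is needed for smaller $n$.

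**Example 1.** Let $d=2^{O(k)}$, $n=4^k$ and $m=2^{\alpha k}$, with $0<\alpha\le1/2$. Then (1) is trivial, and (2) gives excess error of order $2^{-k/2}$. Theorem 1 gives $O(k^82^{-(1+\alpha)k/2})$. By Theorem 2, this exponent is optimal when $d\ge2m+k$.

## Appendix A: Proof of Proposition 1

**The sets $\mathcal B_u$ are small.** By (5) and Markov's inequality, each update multiplies the total weight by at most $1+1/N$. So if the weight of $u$ is doubled $D_u$ times, then $\pi_1(u)2^{D_u}\le e^2$.

Let $q_i$ be the probability that $(\mathbf X(i),i)\in\mathcal B_u$, given the earlier samples. The part of $\mathcal B_u$ with tag $i$ is determined by those samples, so $\sum_iq_i=NP(\mathcal B_u)$. Since $1-q_i/2\le e^{-q_i/2}$, iterated conditioning gives
$$\mathbb E\big[2^{-D_u}e^{NP(\mathcal B_u)/2}\big]\le1.$$
Multiply by $\pi_1(u)$, sum over $u$, and apply Markov's inequality. With probability at least $1-\eta$, every $u$ satisfies $e^{NP(\mathcal B_u)/2}\le e^3/(\eta\,\pi_1(u)^2)$, and hence
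$$P(\mathcal B_u)\le C\ell_0(\|u\|_0+1)/N.\tag{13}$$
We work on this event from now on.

**A tail bound.** Fix $u$. Put $\alpha_t=u_t(c_t)-u_t(\tilde c_t)\in[-1/4,1/4]$ and $F_u=\sum_t(\alpha_t-2\alpha_t^2)$. Let $z\ge z_0:=2\log N+20$ and $q=z_0/z$. Define $u^\xi_t=\xi_tu_t$, where the $\xi_t$ are independent Bernoulli$(q)$ variables. The surrogates are the same for all arrays, so
$$\log W_r(u^\xi)\ge V:=\sum_t\xi_t(\alpha_t-\alpha_t^2).$$
At a point where $F_u>z$, we have $\mathbb E_\xi V\ge z_0+q\sum_t\alpha_t^2$ and $\operatorname{Var}_\xi V\le2q\sum_t\alpha_t^2\le2\mathbb E_\xi V$. By Chebyshev's inequality, $V>z_0/2>\log N$ with probability at least $1-8/z_0\ge1/2$. Thus (13) gives
$$P(F_u>z)\le2\,\mathbb E_\xi P(\mathcal B_{u^\xi})\le\frac{C\ell_0}N\Big(\frac{z_0\|u\|_0}z+1\Big).$$
Since $F_u\le r$, integration over $z$ yields, for all $u$ and $w$,
$$\mathbb E[wF_u]\le z_0\mathbb Ew+\mathbb E(F_u-z_0)_+\le C\ell_0\Big(\mathbb Ew+\frac rN\Big)+\frac{C\ell_0^3\|u\|_0}N.\tag{14}$$

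**Choice of $u$.** Given $w$, let $\zeta_{t,c}$ and $\mu_{t,c}$ be the difference and the sum of $w[c_t=c]$ and $w[\tilde c_t=c]$. Put $\chi_{t,c}=\zeta_{t,c}^2/\mu_{t,c}$. From $\alpha_t^2\le2u_t(c_t)^2+2u_t(\tilde c_t)^2$,
$$\mathbb E[wF_u]\ge\sum_{t,c}\big(u_t(c)\zeta_{t,c}-4u_t(c)^2\mu_{t,c}\big).$$
If $\chi_{t,c}>\ell^3/N$, let $u_t(c)$ be $\zeta_{t,c}/(8\mu_{t,c})$ rounded toward zero to a multiple of $1/(8N)$. Set all other entries to zero. For the selected pairs, $|\zeta_{t,c}|/\mu_{t,c}\ge\chi_{t,c}>1/N$, so rounding loses at most a factor of two. Each such pair therefore contributes at least $3\chi_{t,c}/64$. Comparing with (14) proves (4) when $C_0$ is large. ■

## Appendix B: Proof of Lemma 2

Condition on $R_j$. By (3) with $a=\lambda_j$ and $a=1/2$, and a union bound, the following hold with probability at least $1-\eta$:
$$|\hat\nu(A\cap R_j)-\nu(A\cap R_j)|\le\lambda_jP(A\cap R_j)+\sigma_j\quad\text{for all }A\in\mathcal U,$$
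$$|\hat P(E)-P(E)|\le P(E)/2+4^{-j}/16.$$
Here $E$ ranges over the sets $(A\cap R_j)\setminus(A_1\cup\dots\cup A_q)$ with $A,A_i\in\mathcal U$ and $q\le17\cdot4^j$. There are at most $e^{C4^jS}$ such sets, and we used $4^j\tau^2\le4^{-j}$ from (9).

Since $\lambda_j4^{-j}=\sigma_j$, we obtain the following facts.

1. Every $A\in\mathcal U$ with $P(A\cap R_j)\le4^{-j}$ and $\nu(A\cap R_j)\le0$ belongs to $\mathcal U_j$.
2. Every $A\in\mathcal U_j$ has $P(A\cap R_j)\le5\cdot4^{-j}$. Hence $\nu(A\cap R_j)\le8\sigma_j$ and $\nu(\hat A_j\cap R_j)\le\nu(A\cap R_j)+12\sigma_j$.
3. For $j<p$, every $A\in\mathcal U_j$ has $P(A\cap R_{j+1})\le4^{-j-1}$.

By induction, facts 1 and 3 give, for $A\in\mathcal U$,
$$\nu(A\cap R_i)\le0\ \text{ for all }i\le j\quad\Longrightarrow\quad P(A\cap R_j)\le4^{-j}\ \text{ and }\ A\in\mathcal U_j.\tag{15}$$

**Part (a).** Let $j_0$ be the first index with $\nu(A^*\cap R_{j_0})>0$, or $p+1$ if there is none. Then $\sum_{j<j_0}\nu(A^*\cap K_j)\le\nu(A^*)=-\beta$. By (15), each nonpositive term of this sum has its index in $I^*$. All terms indexed by $I^*$ are nonpositive, so the first claim follows. The second follows from facts 1 and 2, because $12\sigma_p\le\Delta/4$.

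**Part (b).** We have $h_-[R_0]<\beta\le\sigma_0$. If $\nu(G^*\cap R_i)>0$ for some $i\le j$, then Lemma 1 gives $h_-[R_{j+1}]\le h_-[R_i]\le\Delta$. Otherwise $G^*\in\mathcal U_j$ by (15), and Lemma 1 with fact 2 gives
$$h_-[R_{j+1}]\le h_-[R_j]-h_-[\hat A_j\cap R_j]\le\Delta-\nu(G^*\cap R_j)+\nu(\hat A_j\cap R_j)\le\Delta+12\sigma_j.$$
As $\Delta\le64\sigma_j$, we conclude that $h_-[R_j]\le C\sigma_j$ for all $j$.

The layer $K_j$ is covered by at most $17\cdot4^j$ sets $A\cap R_j$ that are $\mathcal J'$-measurable and have $A\in\mathcal U_j$. Each satisfies $|h|[A\cap R_j]\le\nu(A\cap R_j)+2h_-[R_j]\le C\sigma_j$. Hence $|h|[K_j]\le C4^j\sigma_j=C\lambda_j$. ■

## Appendix C: Proof of Lemma 3

### A. Concentration

The first batch satisfies Proposition 1 except with probability $\eta$. Note that $\ell/(\lambda N)=\sigma/S$. By (3), except with probability $\eta$, the second batch satisfies
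$$|\hat\nu(A_{t,c})-\nu(A_{t,c})|\le\lambda P(A_{t,c})+\frac\sigma S,\qquad|\hat\theta_{t,c}-\theta_{t,c}|\le\lambda P(B_{t,c})+\frac\sigma S,\tag{16}$$
$$\lambda P(E)\le2\lambda\hat P(E)+\frac\sigma S,\qquad\lambda\hat P(E)\le2\lambda P(E)+\frac\sigma S\qquad(E=A_{t,c},B_{t,c}),\tag{17}$$
$$|\hat\phi(F,G)-\phi(F,G)|\le s\lambda P(B_F)+\frac{|F|\sigma}S+\frac\sigma s,\tag{18}$$
for all indices. For (18), take $a=s\lambda$, which is at most one by (9), and take $x=3S+|F|\log(2rS)+\log(8/\eta)$, so that $3x\le\ell(S+|F|)$.

Combining these bounds with (10) and (11), the chosen array satisfies
$$\lambda P(B_{t,c})\le5v_{t,c},\qquad|\theta_{t,c}|\le7v_{t,c},\qquad\phi(F,G)\le7s\,v(F)+2\sigma/s.\tag{19}$$

Let $\Sigma_t=\sum_c\theta_{t,c}^2/v_{t,c}$, and condition on the first two batches. Then $\sum_c\hat\theta'_{t,c}\theta_{t,c}/v_{t,c}$ is an average of $N$ independent variables bounded by $14$, with mean $\Sigma_t$. The bound (16) for the third batch gives $|\hat\theta'_{t,c}|\le13v_{t,c}$. Given such a third batch, $M_t$ is an average of independent variables bounded by $26$, with mean $\sum_c\hat\theta'_{t,c}\theta_{t,c}/v_{t,c}$. By Hoeffding's inequality, outside a further event of probability $2\eta$,
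$$|M_t-\Sigma_t|\le C\sqrt{\ell_0/N}\le\tau/\sqrt S\le\lambda/r\le\Gamma/2\qquad\text{for all }t.\tag{20}$$

### B. Proof of Part (a)

Here $\lambda P(A)\le\sigma$ and $\nu(A)\le0$. Summing (16) and (17) over $c\in U$ gives $\hat\nu(A)\le2\sigma$ and $\lambda\hat P(A)\le3\sigma$. Acceptance implies $\sum_{c\in U}v_{t,c}\le(56+C_1)\sigma$ and, by (20), $\Sigma_t\le3\Gamma/2$. The Cauchy–Schwarz inequality now gives
$$\Big|\sum_{c\in U}\theta_{t,c}\Big|\le C\sqrt{\sigma\Gamma}=\frac{C\Delta}\ell\le\frac\Delta{4p}.$$

### C. Proof of Part (b)

Let $\mathcal J'=\mathcal J\cup\mathcal T_1\cup\dots\cup\mathcal T_r$ and $h=h_{\mathcal J'}$. All sets in the test are $\mathcal J'$-measurable. We show that
$$\sum_te_t\le Cr\sigma\qquad\text{and}\qquad\Sigma:=\sum_t\Sigma_t\le r\Gamma/20.\tag{21}$$
Take $C_1$ to be ten times the first constant. Then at most $r/10$ positions have $e_t>C_1\sigma$, and at most $r/10$ have $\Sigma_t>\Gamma/2$. By (20), all other positions are accepted.

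**The first bound in (21).** Let $f=(|h|+\lambda)1_K$ and $v^\circ_{t,c}=f[A_{t,c}]+f[\tilde A_{t,c}]+\sigma/S$. This array satisfies (10) by (16) and (17). It satisfies (11) by (18), because $\phi(F,G)\le|h|[B_F]$. It therefore suffices to bound the objective at $v^\circ$.

Put $\chi_{t,c}=(f[A_{t,c}]-f[\tilde A_{t,c}])^2/(f[A_{t,c}]+f[\tilde A_{t,c}])$. We use the inequality $b\le3a+(a-b)^2/(a+b)$ for $a,b\ge0$, followed by $|h|=h+2h_-$, (16) and (17):
$$v^\circ_{t,c}\le4f[A_{t,c}]+\chi_{t,c}+\frac\sigma S\le4\hat\nu(A_{t,c})+16\lambda\hat P(A_{t,c})+8h_-[A_{t,c}]+\chi_{t,c}+\frac{13\sigma}S.$$
Lemma 2(b) gives $h_-[K]\le C\sigma$ and $\mathbb Ef\le C\lambda$. Proposition 1 with $w=f/2$ gives
$$\sum_{t,c}\chi_{t,c}\le C(r\ell^2\tau^2+\ell\lambda)\le Cr\sigma.$$
The last step uses $\tau^2=\lambda\sigma$, $\lambda=4^j\sigma$ and (9). This proves the first bound.

**A decomposition of $K$.** For each $i=0,\dots,p$, construct $F_i$ as follows. Start from $F_i=\emptyset$, and add a pair $(t,c)$ as long as some pair satisfies $|h|[B_{t,c}\setminus B_{F_i}]>14\cdot2^iv_{t,c}$. Let $\Omega_i$ be the final union $B_{F_i}$. Then $|h|[\Omega_i]\ge14\cdot2^iv(F_i)$. Lemma 1 and (19) with $s=2^i$ give
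$$|h|[\Omega_i]\le\phi(F_i,G^*)+2\Delta\le\tfrac12|h|[\Omega_i]+2^{1-i}\sigma+2\Delta.$$
Hence $|h|[\Omega_i]\le4(2^{-i}\sigma+\Delta)$.

Partition $K$ into $E_0,\dots,E_{p+1}$. A point lies in $E_i$ if $i$ is the first index for which it is outside $\Omega_i$, and in $E_{p+1}$ if there is no such index. By the construction, Lemma 2(b) and $\Delta=64\cdot2^{-p}\tau$,
$$|h|[E_i\cap B_{t,c}]\le14\cdot2^iv_{t,c},\qquad|h|[E_i]\le C2^{-i}\lambda\qquad(0\le i\le p),\tag{22}$$
$$|h|[E_i]\le C\sigma\quad(1\le i\le p+1),\qquad|h|[E_{p+1}]\le C\Delta.\tag{23}$$

**The second bound in (21).** Put $y_{t,c}=\theta_{t,c}/v_{t,c}$. Below, sums run over $(t,c)$ and indices are omitted. We have $|y|\le7$ and $\sum y\theta=\sum y^2v=\Sigma$.

Let $w$ be one of the $2(p+2)$ functions $h_\pm1_{E_i}$, and define $\zeta$ and $\mu$ as in Appendix A. The array $\theta$ is a signed sum of these arrays $\zeta$. By (4), there is an array $\varepsilon\ge0$ such that
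$$|\zeta|\le\sqrt{\mu\ell^3/N}+\sqrt{\mu\varepsilon},\qquad\sum\varepsilon\le\ell(\mathbb Ew+r/N).$$
We bound the contribution of each square root to $\sum|y\zeta|$.

In all cases $\sum\mu/v\le CrS$. For $i=0$ this follows from (22). For $i\ge1$ it follows from $v\ge\sigma/S$ and $\sum\mu=2r\mathbb Ew\le Cr\sigma$. By Cauchy–Schwarz and $r\tau^2\le\tau\le\lambda$,
$$\sum|y|\sqrt{\mu\ell^3/N}\le C\sqrt{\Sigma\,r\ell^2\tau^2}\le C\ell\sqrt{\Sigma\lambda}.$$
For $i\le p$, (22) and (9) give $\mu\le28\cdot2^iv$ and $\sum\varepsilon\le C\ell2^{-i}\lambda$. Hence
$$\sum|y|\sqrt{\mu\varepsilon}\le C\sqrt{\Sigma\ell\lambda}.$$
For $i=p+1$, (23) and (9) give $\sum\mu\le Cr\Delta$ and $\sum\varepsilon\le C\ell\Delta$. Hence
$$\sum|y|\sqrt{\mu\varepsilon}\le C\Delta\sqrt{r\ell}=C\ell^4\tau\le C\ell^4\lambda.$$
Adding over all $w$ yields $\Sigma\le C\ell^2\sqrt{\Sigma\lambda}+C\ell^4\lambda$. Therefore $\Sigma\le C\ell^4\lambda=Cr\Gamma/\ell\le r\Gamma/20$. ■

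## Appendix D: Proof of Theorem 2

We use two constructions. Both have $k-1$ uniform *address* features $\mathbf A$ and $2m$ *marker* features independent of $\mathbf A$. Any remaining features are constant. In each we define a null law $\mathbb P_0$ of the sample and alternatives $\mathbb P_1,\dots,\mathbb P_{2m}$, which are mixtures of i.i.d. laws.

Under $\mathbb P_0$, some marker $i$ is selected with probability at most $1/2$. Under $\mathbb P_i$, that marker is therefore missed with probability at least $1/2-\mathrm{TV}(\mathbb P_0,\mathbb P_i)$. It suffices to prove the claim under this mixture, since some component then satisfies it as well.

### A. The Case $m\le2^{k/2}$

**Matching moments.** We use priors of the kind introduced in [16], [17]. Let $a=1/(100k^2)$, and let $T_k$ be the Chebyshev polynomial. Choose $x_0<\dots<x_k$ in $[0,1]$ with $T_k(1-2x_j)=(-1)^j$. Let $l_j$ be the value at $-a$ of the $j$th Lagrange basis polynomial for these nodes. Its sign is $(-1)^j$, so
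$$\sum_jl_j=1,\qquad\sum_j|l_j|=T_k(1+2a)\le\cosh(2k\sqrt a)=\cosh(1/5).$$
Let $\Pi_0$ put mass proportional to $(l_j)_+$ at $x_j$. Let $\Pi_1$ put mass proportional to $(l_j)_-$ at $x_j$ and to $1$ at $-a$. Both normalizing constants equal $\sum_j(l_j)_+\le1.0101$. By interpolation, $\Pi_0$ and $\Pi_1$ have the same first $k$ moments. Also $\Pi_1(\{-a\})\ge0.99$.

**The distributions.** With probability $1/2$, all markers equal $-1$ and $Y=1$. Otherwise exactly one marker, chosen uniformly, equals $1$. Each cell, consisting of an active marker and an address, has probability $p_0=1/(m2^{k+1})$.

In each cell, $Y$ has mean $b\xi$, where $b^2=m2^{k-1}/n\le1$ and the values $\xi$ are drawn independently. Under $\mathbb P_0$, they all have law $\Pi_0$. Under $\mathbb P_i$, the cells of marker $i$ use $\Pi_1$ instead.

**Indistinguishability.** Condition on the features of the sample. In a cell with $q$ samples, the labels have density $\mathbb E_\xi\prod_{s=1}^q(1+b\xi y_s)$ with respect to the uniform law. By Parseval's identity and moment matching, the two versions of this law are at total variation distance at most $\big(\sum_{j>k}\binom qjb^{2j}\big)^{1/2}$. We have $\mathbb E\binom qj\le(np_0)^j/j!$ and $np_0b^2=1/4$. Summing over the cells of marker $i$ and using Jensen's inequality,
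$$\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le2^{k-1}\Big(\sum_{j>k}\frac{4^{-j}}{j!}\Big)^{1/2}\le\frac1{2\sqrt{18}}<\frac18.$$

**The loss.** Under $\mathbb P_i$, Markov's inequality shows that with probability at least $0.98$, at least half of the cells of marker $i$ have $\xi=-a$. The address and this marker then form a $k$-subset with Bayes error at most $\mathbb P\{Y=-1\}-ab/(8m)$.

Without marker $i$, its cells merge with the heavier event on which all markers equal $-1$ and $Y=1$. So the conditional mean of $Y$ given all other features is nonnegative. Every subset that misses marker $i$ therefore has Bayes error $\mathbb P\{Y=-1\}$.

With probability at least $1/2-1/8-0.02>1/3$, the excess error is thus at least
$$\frac{ab}{8m}\ge\frac1{Ck^2}\sqrt{\frac{2^k}{mn}}.$$
Since $2^k/m\ge2^{k/2}$, this proves the claim.

### B. The Case $m>2^{k/2}$

Let the markers $B_1,\dots,B_{2m}$ be independent uniform signs. Under $\mathbb P_0$, the label is an independent uniform sign. Under $\mathbb P_i$, draw a uniformly random Boolean function $g$ of the address and set
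$$\mathbb E[Y\mid\mathbf X]=b\,g(\mathbf A)B_i,\qquad b^2=2^{(k-1)/2}/(4n).$$
If $g'$ is an independent copy of $g$, then $\langle g,g'\rangle=\mathbb E_{\mathbf A}[gg']$ is an average of $2^{k-1}$ independent signs. Therefore
$$1+\chi^2(\mathbb P_i\|\mathbb P_0)=\mathbb E\big(1+b^2\langle g,g'\rangle\big)^n\le\exp(n^2b^4/2^k)=e^{1/32},$$
and $\mathrm{TV}(\mathbb P_0,\mathbb P_i)<1/8$.

Here $L_D^*(k)=(1-b)/2$, while every subset that misses marker $i$ has Bayes error $1/2$. With probability at least $3/8$, the excess error is $b/2\ge C^{-1}\sqrt{2^{k/2}/n}$. Since $2^{k/2}>2^k/m$, the proof is complete. ■
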